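# A SHORT PROOF OF FINITE CONVERGENCE TO *b*-REGULAR SOLUTIONS OF AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen showed that four families of nonsmooth equation methods for affine variational inequalities terminate finitely if they converge to a *b*-regular solution and take unit steps whenever possible. This note proves the result for all four families by one substitution and one comparison of supports.

An affine variational inequality can be written as a piecewise affine equation, using either the min operator or the Minty map. Chen [1] studied Newton-type methods for both equations, with subproblems that are linear systems, mixed linear complementarity problems or least squares problems. His result is that convergence to a *b*-regular solution is finite, provided the line search prefers the unit step. The underlying principle, familiar from piecewise smooth Newton methods [2], is that the affine pieces active near a solution all vanish at it. Fischer and Kanzow [3] and Sun, Han and Zhao [4] proved finite termination for the min formulation of the linear complementarity problem (LCP). Guo [5, Proposition 8] gave a very short argument for absolute value equations with linear subproblems, and Roubal [6] treated a semismooth\* method on a box when all principal submatrices are nonsingular. To my knowledge, [1] contains the only earlier proof covering both formulations and all four subproblems.

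This note gives a simpler, self-contained proof of that full result. The framework, the neighborhood argument of Theorem 1, the subtraction of two solutions and the reduction of least squares problems to equations are taken from [1]. The simplification is in the main step, Proposition 1. A substitution turns the equations of both formulations into the same system, and the supports of two multipliers then select the one matrix that is needed. Both devices have classical sources. The substitution is a form of Minty's parametrization [7], which also links natural and normal maps [8, Section 1.5], and support arguments are standard for nondegenerate matrices [9].

Let $f:R^n\to R^n$, $g:R^n\to R^m$ and $h:R^n\to R^l$ be affine, and put $S=\{x: g(x)\le 0,\ h(x)=0\}$. The problem asks for $x\in S$ with

$$(y-x)^Tf(x)\ge 0\quad\text{for all } y\in S. \tag{1}$$

Write $z=(x,u,v)\in R^{n+m+l}$, $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$, all operations being componentwise. Formulations 1 and 2 express the Karush–Kuhn–Tucker conditions of (1) as $H_1(z)=0$ and $H_2(z)=0$, respectively, where

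$$H_1(z)=\big(f(x)+\nabla g^Tu+\nabla h^Tv,\ \ \min\{-g(x),u\},\ \ -h(x)\big), \tag{2}$$

$$H_2(z)=\big(f(x)+\nabla g^Tu^++\nabla h^Tv,\ \ -g(x)+u^-,\ \ -h(x)\big). \tag{3}$$

Each $z$ divides $\{1,\dots,m\}$ into sets $\alpha(z),\beta(z),\gamma(z)$, consisting respectively of the indices with

$$-g_i(x)<u_i,\qquad -g_i(x)=u_i,\qquad -g_i(x)>u_i\qquad\text{(Formulation 1)}, \tag{4}$$

$$u_i>0,\qquad u_i=0,\qquad u_i<0\qquad\text{(Formulation 2)}. \tag{5}$$

Fix a formulation $j\in\{1,2\}$ and a solution $z^*$, meaning a zero of $H_j$. Superscripts $*$ and $k$ indicate evaluation at $z^*$ and $z^k$.

**ALGORITHM 1.**

Step 0. *Choose $z^0$ and set $k=0$.*

Step 1. *Select any $\bar z^k$ from the solution set $G(z^k)$ of a subproblem.*

Step 2. *Put $z^{k+1}=z^k+\lambda^k(\bar z^k-z^k)$, where $0<\lambda^k\le1$, and $\lambda^k=1$ if $H_j(\bar z^k)=0$.*

Step 3. *Increase $k$ by one and return to Step 1.*

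Step 2 makes precise the unit step assumption used in [1]. It holds, for example, for a backtracking search that starts at $\lambda=1$ and asks that $\|H_j\|^2$ be reduced by the factor $1-\sigma\lambda$, with $0<\sigma<1$. The stopping test is left out because the results concern the whole sequence.

**CONDITION 1.** *$G(z^k)=\{z^*\}$ for every vector $z^k$ with*

$$\alpha^*\subseteq\alpha^k,\qquad \gamma^*\subseteq\gamma^k. \tag{6}$$

**THEOREM 1.** *If Condition 1 holds and the solution $z^*$ is the limit, or merely an accumulation point, of a sequence produced by Algorithm 1, then $z^k=z^*$ for all large $k$.*

PROOF. The vectors satisfying (6) form an open set containing $z^*$, so some iterate lies in this set. By Condition 1 and Step 2, every iterate in the set is followed by $z^*$. ∎

It remains to derive Condition 1 for the actual subproblems from the following hypothesis.

**DEFINITION 1.** *The solution $z^*$ is b-regular if*

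$$M_J=\begin{bmatrix}\nabla f&\nabla g_J^T&\nabla h^T\\ -\nabla g_J&0&0\\ -\nabla h&0&0\end{bmatrix} \tag{7}$$

*is nonsingular whenever $\alpha^*\subseteq J\subseteq\alpha^*\cup\beta^*$.*

For a partition $\eta=(\eta_1,\eta_2,\eta_3)$ of $\{1,\dots,m\}$, with empty parts allowed, let

$$\tilde H_1(z,\eta)=\begin{pmatrix} f(x)+\nabla g_{\eta_1}^Tu_{\eta_1}+\nabla g_{\eta_2}^Tu_{\eta_2}+\nabla h^Tv\\ -g_{\eta_1}(x)\\ \min\{-g_{\eta_2}(x),u_{\eta_2}\}\\ u_{\eta_3}\\ -h(x)\end{pmatrix},$$

$$\tilde H_2(z,\eta)=\begin{pmatrix} f(x)+\nabla g_{\eta_1}^Tu_{\eta_1}+\nabla g_{\eta_2}^Tu^+_{\eta_2}+\nabla h^Tv\\ -g_{\eta_1}(x)\\ -g_{\eta_2}(x)+u^-_{\eta_2}\\ -g_{\eta_3}(x)+u_{\eta_3}\\ -h(x)\end{pmatrix}.$$

The choice $\eta_2=\{1,\dots,m\}$ gives back $H_1$ and $H_2$. At the iterate $z^k$, take any partition $(\beta_1,\beta_2,\beta_3)$ of $\beta^k$ and set $\eta=(\alpha^k\cup\beta_1,\ \beta_2,\ \beta_3\cup\gamma^k)$. The four subproblems of [1] are then as follows.

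**SUBPROBLEM 1** ($j=1$). *Solve $\tilde H_1(z,\eta)=0$.*

**SUBPROBLEM 2** ($j=2$). *Solve $\tilde H_2(z,\eta)=0$.*

**SUBPROBLEM 3** ($j=1$). *Minimize $\|\tilde H_1(z,\eta)\|^2$, optionally subject to $u\ge0$, $u_{\beta_2}=0$.*

**SUBPROBLEM 4** ($j=2$, $\beta_2=\emptyset$). *Minimize $\|\tilde H_2(z,\eta)\|^2$, optionally subject to $u_{\beta_1}\ge0$, $u_{\beta_3}\le0$.*

As in [1], minimization is global. The partition and the type of subproblem may change from one iteration to the next.

**PROPOSITION 1.** *At a b-regular solution $z^*$, Subproblems 1–4 satisfy Condition 1 for every choice of partition. Hence Algorithm 1 with these subproblems reaches $z^*$ in finitely many steps whenever its iterates converge to, or accumulate at, $z^*$.*

PROOF. Replace $u$ by a new variable $p$ through the invertible substitution

$$s=-g(x),\qquad p=\begin{cases}u,&j=1,\\ u+s,&j=2.\end{cases} \tag{8}$$

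For both $j$, the sets $\alpha,\beta,\gamma$ are now given by $s_i<p_i$, $s_i=p_i$, $s_i>p_i$. Since $s+u^-=\min\{s,u+s\}$, the three middle blocks of $\tilde H_j$ are, for both $j$,

$$r=(s_{\eta_1},\ \min\{s_{\eta_2},p_{\eta_2}\},\ p_{\eta_3}).$$

In the first block, $\nabla g^T$ multiplies $(p_{\eta_1},p_{\eta_2},0)$ if $j=1$ and $p-r$ if $j=2$. Either vector equals $p$ when $r=0$. Thus $\tilde H_j(z,\eta)=0$ is equivalent to

$$f(x)+\nabla g^Tp+\nabla h^Tv=0,\qquad -g(x)=s,\qquad -h(x)=0, \tag{9}$$

$$s_{\eta_1}=0,\qquad \min\{s_{\eta_2},p_{\eta_2}\}=0,\qquad p_{\eta_3}=0. \tag{10}$$

In particular, $H_j(z^*)=0$ says that $z^*$ satisfies (9) and $\min\{s^*,p^*\}=0$. Writing $\operatorname{supp}p=\{i:p_i\ne0\}$ and assuming (6), we obtain

$$\operatorname{supp}p^*=\alpha^*\subseteq\eta_1,\qquad \operatorname{supp}s^*=\gamma^*\subseteq\eta_3. \tag{11}$$

So $z^*$ also satisfies (10).

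Now let $z$ be any solution of (9)–(10), and put

$$J=\operatorname{supp}p\,\cup\,\operatorname{supp}p^*.$$

Both $p$ and $p^*$ vanish off $J$. Both $s$ and $s^*$ vanish on $J$, because (10) and (11) give $s_ip_i=s_ip_i^*=s_i^*p_i=s_i^*p_i^*=0$ for all $i$. In particular, $\alpha^*\subseteq J\subseteq\alpha^*\cup\beta^*$. Subtracting the two copies of (9) yields

$$M_J\,(x-x^*,\ p_J-p_J^*,\ v-v^*)=0,$$

so $z=z^*$ by *b*-regularity. Thus $z^*$ is the only zero of $\tilde H_j(\cdot,\eta)$.

This zero is feasible for Subproblems 3 and 4, since $u^*$ vanishes on $\beta^*\supseteq\beta^k$, and $u^*=p^*\ge0$ when $j=1$. It is therefore their only minimizer as well. The last assertion follows from Theorem 1. ∎

For comparison, the proof in [1] leaves the verification that $z^*$ solves the subproblem to the reader. It then splits $\beta_2$ into two further sets, determines part of $u$ from a linear system, and recovers the other parts separately. Subproblem 2 requires an extra step there, namely the assertion that every zero has $u_{\beta_2}=0$. Above, the verification is read off from (11), and the splitting, the separate recovery and the extra step all disappear.

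Removing the extra step also closes a small gap, since the assertion is attributed in [1] to the definitions alone but can fail without regularity. Take $n=m=1$, $l=0$, $f=0$, $g(x)=-x$, $z^k=z^*=(0,0)$ and $\beta_2=\{1\}$. Then $(x,u)=(1,-1)$ solves Subproblem 2.

The two applications in [1] follow. The first concerns strictly convex quadratic programs, where $f$ is the gradient of the objective.

**COROLLARY 1.** *Let $\nabla f$ be positive definite, and let the rows of $\nabla g_{\alpha^*\cup\beta^*}$ and $\nabla h$ together be linearly independent. If the iterates of Algorithm 1 with Subproblems 1–4 accumulate at the solution $z^*$, then $z^k=z^*$ for all large $k$.*

PROOF. Suppose $M_J(a,b,c)=0$ with $J\subseteq\alpha^*\cup\beta^*$. Multiplying the first block by $a^T$ and using the other two gives $a^T\nabla f\,a=0$. Hence $a=0$, and linear independence gives $b=0$ and $c=0$. So $z^*$ is *b*-regular. ∎

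The second concerns the LCP $x\ge0$, $f(x)\ge0$, $x^Tf(x)=0$, formulated without multipliers through

$$H_1(x)=\min\{f(x),x\},\qquad H_2(x)=f(x^+)+x^-.$$

In the index sets and the optional constraints, read $x$ for $u$ and $f$ for $-g$. The subproblems use

$$\tilde H_1(x,\eta)=\big(f_{\eta_1}(x),\ \min\{f_{\eta_2}(x),x_{\eta_2}\},\ x_{\eta_3}\big),\qquad \tilde H_2(x,\eta)=f(\tilde x)+x-\tilde x,$$

where $\tilde x=(x_{\eta_1},x^+_{\eta_2},0)$.

**DEFINITION 2.** *A zero $x^*$ of $H_j$ is b-regular if the principal submatrix $(\nabla f)_{JJ}$ is nonsingular for every nonempty $J$ with $\alpha^*\subseteq J\subseteq\alpha^*\cup\beta^*$.*

**COROLLARY 2.** *If the iterates of Algorithm 1 with the LCP versions of Subproblems 1–4 accumulate at a b-regular zero $x^*$ of $H_j$, then $x^k=x^*$ for all large $k$.*

PROOF. In place of (8), put $(p,s)=(x,f(x))$ if $j=1$ and $(p,s)=(\tilde x,\tilde x-x)$ if $j=2$. In either case $(p,s)$ determines $x$, and $\tilde H_j(x,\eta)=0$ is equivalent to $s=f(p)$ together with (10).

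Assume (6). If $j=2$, then $x^*\ge0$ on $\eta_1$ and $x^*\le0$ on $\eta_3$, so $(p^*,s^*)=((x^*)^+,-(x^*)^-)$. For both $j$, therefore, $s^*=f(p^*)$ and (11) holds, so $x^*$ is a zero of $\tilde H_j(\cdot,\eta)$.

For any zero $x$, the set $J=\operatorname{supp}p\cup\operatorname{supp}p^*$ has the same properties as before, and subtraction gives $(\nabla f)_{JJ}(p_J-p_J^*)=0$. Hence $p=p^*$, $s=s^*$ and $x=x^*$. The optional constraints hold at $x^*$ because it vanishes on $\beta^*\supseteq\beta^k$ and is nonnegative when $j=1$. This is Condition 1, and the proof of Theorem 1 applies unchanged. ∎
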